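\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\HTC}{\ensuremath{\mathit{HT}_{\!C}}}
\newcommand{\vc}{\textit{vc}}
\newcommand{\df}{\textit{df}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\isdef}[1]{\mathit{def}(#1)}
\newcommand{\val}{\mathit{val}}
\newcommand{\SM}{\mathit{SM}}
\newcommand{\ite}{\mathit{ite}}
\newcommand{\eq}{\mathit{eq}}
\newcommand{\und}{\mathbf{u}}
\newcommand{\true}{\mathbf{t}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vterm}[3]{(#1|#2{:}\,#3)}
\newcommand{\dterm}[3]{[#1|#2{:}\,#3]}

\title{A Polynomial Translation for Linear Constraints involving\\
Recursive Conditional Aggregates}
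\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cabalar, Fandinno, Schaub and Wanko showed how to remove conditional
expressions from the logic of Here-and-There with constraints when they obey the
vicious circle principle. They left open the case of Ferraris-style aggregates.
We settle this case for finite theories with finite linear constraints over
unbounded integer variables. Our translation into condition-free theories is
polynomial and modular, and it preserves stable models in every context, up to
auxiliary variables. It admits both kinds of conditional expressions, nested and
with unrestricted recursion. One variant keeps stable models in one-to-one
correspondence. Another needs only $O(n^2)$ linear constraints, besides a
polynomial propositional part, for a sum of $n$ variables with atomic conditions.
We prove that this number is optimal up to a constant factor. Finally, we show
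that the result does not extend to arbitrary constraints: a single divisibility
constraint requires exponentially many arithmetic atoms.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Applications such as scheduling, configuration or the analysis of ownership
networks combine recursive definitions with quantities whose range is too large
to be enumerated. Answer Set Programming (ASP) handles the former well, and
Constraint ASP (CASP) hands the latter to a constraint solver. The logic of
\emph{Here-and-There with constraints} (\HTC;~\cite{ckos16}) gives a common
semantics to both, in which the value of an integer variable must be derived,
just like the truth of an atom.

Cabalar, Fandinno, Schaub and Wanko~\cite{cfsw20a} added aggregates to \HTC\ by
means of conditional terms $\vterm{s}{s'}{\varphi}$, read as ``$s$ if $\varphi$,
else $s'$''. Their main theorem~\cite[Theorem~2]{cfsw20a} states that such a term
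can be replaced, in any context, by a fresh variable and five implications. We
refer to this translation as~$\delta$. It relies on the \emph{vicious circle
principle} (\vc;~\cite{gz19}), and the treatment of a semantics in the style of
Ferraris~\cite{ferraris11}, which underlies \textit{clingo}, is left open there.
The same authors later formalized that semantics through the \emph{definedness}
principle (\df;~\cite{cfsw20b}), whose conditional terms are written
$\dterm{s}{s'}{\varphi}$. They reach CASP solvers by passing from \df\ to \vc,
which is sound under stratification but not in general.

As an example, take an instance of the company control problem~\cite{mpr90} in
which the shares are constraint variables:
\begin{gather}\label{eq:control}
p\ \leftarrow\ x+\dterm{y}{0}{q}\geq 51
\qquad\qquad
q\ \leftarrow\ \dterm{z}{0}{p}\geq 51 .
\end{gather}
An investor owns $x$ percent of a first company. This company owns $z$ percent of
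a second one, which in turn owns $y$ percent of the first. Atoms $p$ and $q$ say
that the investor controls the first and the second company. Given the facts
$x=60$, $y=10$ and $z=60$, we derive $p$ and then $q$. Under \vc, the
cross-holding leaves the program without stable models.

Removing \df-terms poses two difficulties. First, the term $\dterm{y}{0}{q}$ has
value $0$ before $q$ is derived and $10$ afterwards. No variable of \HTC\ can
stand for it, since a variable is either undefined or has its final value.
Second, a sum of $n$ such terms can take $2^n$ values in the minimality check of a
single model. For constant weights, Alviano, Faber and Gebser~\cite{afg15} reduce
such sums to monotone aggregates. Our weights, however, are unknown at
translation time, and they are unbounded, so that we cannot write them in binary
either.

We show that a polynomial translation exists nevertheless. The idea is to compute
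from the final values of the weights a short string of bits that determines the
signs of all their subset sums. The minimality check then works on this string
alone. This yields a modular translation of all finite linear theories, with
\vc- and \df-terms mixed and nested at will, that enjoys the same strong form of
faithfulness as~$\delta$ (Theorems~\ref{thm:step} and~\ref{thm:main}). Without
\df-terms, it has linear size, like~$\delta$. A constraint with $n$ \df-terms
costs $O(n^2)$ further linear constraints and polynomially many propositional
formulas. We then prove that $n(n-1)/2$ arithmetic atoms can be necessary, and
$2^n-1$ if comparison is replaced by divisibility (Theorem~\ref{thm:lower}).
Thus, neither the linear size of $\delta$ nor its independence of the constraint
theory can be retained under~\df.

\section{The Logic of Here-and-There with Conditional Constraints}
\label{sec:logic}

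We follow~\cite{cfsw20a,cfsw20b}, except that we keep expressions finite and
allow conditional terms to be nested. Let $\X$ be a set of variables, with enough
fresh ones, and let $\mathcal{D}$ be a domain containing $\Z$ and a truth value
$\true\notin\Z$. A \emph{valuation} $v$ is a partial function from $\X$ to
$\mathcal{D}$. We write $v(x)=\und$ if $v$ is undefined on $x$, and $v|_X$ for
its restriction to $X\subseteq\X$. An \emph{interpretation} is a pair
$\tuple{h,t}$ of valuations with $h\subseteq t$.

A \emph{linear term} $\lambda$ has the form $d$ or $d\cdot x$ with $d\in\Z$ and
$x\in\X$. We let $v(d)=d$, while $v(d\cdot x)$ is $d\,v(x)$ if $v(x)\in\Z$ and
$\und$ otherwise. \emph{Expressions} and \emph{formulas} are given by
\begin{align*}
\alpha &::= \lambda \ \mid\ \alpha+\alpha \ \mid\
  \vterm{\alpha}{\alpha}{\varphi} \ \mid\ \dterm{\alpha}{\alpha}{\varphi}\\
\varphi &::= \bot \ \mid\ p \ \mid\ R(\alpha,\dots,\alpha) \ \mid\
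  \varphi\wedge\varphi \ \mid\ \varphi\vee\varphi \ \mid\ \varphi\to\varphi
\end{align*}
where $p\in\X$ and $R$ is any relation on the integers. We call $p$ a
\emph{proposition} and $R(\alpha_1,\dots,\alpha_k)$ an \emph{arithmetic atom}.
The latter is a \emph{linear constraint} if $R$ is~$\leq$. The last two kinds of
expressions are the \emph{conditional terms}, called \vc-terms and \df-terms,
respectively. Each has two \emph{branches} and a \emph{condition}. A
\emph{theory} is a set of formulas. It is \emph{linear} if all its arithmetic
atoms are linear constraints, and \emph{condition-free} if it has no conditional
terms. In measuring size, written $|\cdot|$, a variable counts as one symbol and
integers are written in binary.

We use $\neg$, $\leftarrow$, $\leftrightarrow$, $\geq$ and subtraction as the
usual abbreviations. Moreover, $\alpha=\beta$ stands for
$\alpha\leq\beta\wedge\beta\leq\alpha$, and $\isdef{\alpha}$ for
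$\alpha\leq\alpha$. A \textit{sum} aggregate with elements
$\lambda_i:\varphi_i$ is the sum of the conditional terms with branches
$\lambda_i$ and $0$ and condition $\varphi_i\wedge\isdef{\lambda_i}$. Hence linear
theories cover finite \textit{sum} and \textit{count} aggregates, in rule bodies
as well as in heads and in the assignments of~\cite{cfsw20a}.

Values and satisfaction are defined by simultaneous recursion. We write
$t\models\varphi$ for $\tuple{t,t}\models\varphi$, and call $\varphi$
\emph{pending} in $\tuple{h,t}$ if $t\models\varphi$ but
$\tuple{h,t}\not\models\varphi$.

\begin{definition}\label{def:semantics}
We let $\val_{h,t}(\lambda)=h(\lambda)$. The value of a sum is the sum of the
values of its summands, or $\und$ if one of them is~$\und$. For a conditional term
$\tau$ with branches $\beta,\beta'$ and condition $\varphi$,
\[
\val_{h,t}(\tau)=
\begin{cases}
\val_{h,t}(\beta) & \text{if }\tuple{h,t}\models\varphi,\\
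\und & \text{if $\varphi$ is pending and $\tau$ is a \vc-term},\\
\val_{h,t}(\beta') & \text{otherwise.}
\end{cases}
\]
Satisfaction treats $\bot$, $\wedge$ and $\vee$ classically, and
\begin{enumerate}
\item $\tuple{h,t}\models p$ if $h(p)=\true$;
\item $\tuple{h,t}\models R(\alpha_1,\dots,\alpha_k)$ if
  $(\val_{v,t}(\alpha_1),\dots,\val_{v,t}(\alpha_k))\in R$ for both
  $v\in\{h,t\}$;
\item $\tuple{h,t}\models\varphi\to\psi$ if, for both $v\in\{h,t\}$,
  $\tuple{v,t}\models\varphi$ implies $\tuple{v,t}\models\psi$.
\end{enumerate}
\end{definition}

Without nesting, this is the semantics of~\cite{cfsw20b}, which agrees with that
of~\cite{cfsw20a} on \vc-terms~\cite[Proposition~1]{cfsw20b}. Structural induction
gives the following familiar properties.

\begin{observation}\label{obs:basic}
For any interpretation $\tuple{h,t}$ and formulas $\varphi,\psi$:
\begin{enumerate}
\item (Persistence) $\tuple{h,t}\models\varphi$ implies $t\models\varphi$.
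  Hence, $\tuple{h,t}\models\neg\varphi$ iff $t\not\models\varphi$.
\item (Locality) Satisfaction of $\varphi$ depends only on the variables
  occurring in $\varphi$.
\item (Replacement) If $\tuple{h,t}\models\varphi\leftrightarrow\psi$, then
  replacing occurrences of $\varphi$ by $\psi$ in a formula, also inside
  conditions, does not affect its satisfaction by $\tuple{h,t}$.
\end{enumerate}
\end{observation}

A valuation $t$ is a \emph{stable model} of a theory $\Gamma$, written
$t\in\SM(\Gamma)$, if $t\models\Gamma$ and no $h\subsetneq t$ satisfies
$\tuple{h,t}\models\Gamma$. Our notion of faithfulness is the one used
in~\cite{cfsw20a}, namely \emph{projected strong equivalence}~\cite{forks19}:
$\Gamma\equiv_s^X\Gamma'$ means that
$\SM(\Gamma\cup\Delta)|_X=\SM(\Gamma'\cup\Delta)|_X$ for every theory $\Delta$
whose variables belong to $X$.

\section{Conditional linear constraints as subset sums}\label{sec:sums}

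Every linear constraint can be brought into the form $\alpha\leq 0$, by moving its
right-hand side to the left and changing the signs of the moved linear terms
outside conditions. Fix a constraint $c$ of this form. The \emph{parts} of
$\alpha$ are its occurrences of subexpressions outside conditions, including
$\alpha$ itself. Let $\tau_i=\dterm{\beta_i}{\beta_i'}{\varphi_i}$, for
$1\leq i\leq n$, be the parts that are \df-terms. We call $n$ the \emph{width}
of~$c$.

For a valuation $t$ and a part $\beta$, let $\hat t(\beta)$ be the integer
computed like $\val_{t,t}(\beta)$, except that undefined linear parts count
as~$0$. The \emph{weights} of $c$ in $t$ form the vector
$w(t)=(w_0,\dots,w_n)$ with
\[
w_0=\hat t(\alpha),\qquad w_i=\hat t(\beta_i')-\hat t(\beta_i).
\]
For $w\in\Z^{n+1}$ and $a\in\{0,1\}^n$, we write
$w[a]=w_0+\sum_{i=1}^n a_iw_i$.

Next, we say which parts are \emph{reached} in $\tuple{h,t}$. The expression
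$\alpha$ is reached, and so are the summands of a reached sum. In a reached
conditional term, the first branch is reached if $\tuple{h,t}$ satisfies the
condition, and the second one otherwise. An \emph{obstacle} is a reached part that
is either a linear term undefined in $h$ or a \vc-term with a pending condition.
The \emph{switch vector} $a\in\{0,1\}^n$ has $a_i=1$ iff $\tau_i$ is reached and
$\varphi_i$ is pending.

\begin{proposition}\label{prop:value}
If there is an obstacle in $\tuple{h,t}$, then $\val_{h,t}(\alpha)=\und$.
Otherwise, $\val_{h,t}(\alpha)=w(t)[a]$, where $a$ is the switch vector.
\end{proposition}

In our running example, the first body of~\eqref{eq:control} becomes
$51-x+\dterm{-y}{0}{q}\leq 0$. In the stable model, its weights are $w_0=-19$ and
$w_1=10$. If $h$ omits only $q$, then $a_1=1$ and the value is $-9$.

The weights depend on $t$ alone, so auxiliary variables can hold them. What we
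still need is a way to decide $w[a]\leq 0$ without doing arithmetic once $a$ is
known. We describe such methods by circuits. An \emph{additive circuit} is an
acyclic circuit with Boolean wires $b,b_1,b_2,\dots$ and integer wires
$y,y_1,y_2,\dots$, whose gates have one of the forms
\begin{gather}\label{eq:gates}
b\leftrightarrow\neg(b_1\wedge b_2),\qquad
y=d_0+d_1y_1+d_2y_2,\qquad
b\leftrightarrow y_1\leq 0,\qquad
\ite(b,\ y=y_1,\ y=y_2).
\end{gather}
Here, $b$ is the output of the first and third gate, $y$ is the output of the
other two, the $d_i$ are integer constants, and $\ite(\varphi,\psi,\psi')$
abbreviates $(\varphi\to\psi)\wedge(\neg\varphi\to\psi')$. Gates of the last three
kinds are \emph{arithmetic}. A \emph{Boolean circuit} has only gates of the first
kind.

\begin{definition}\label{def:scheme}
Let $G$ be an additive circuit that maps $w\in\Z^{n+1}$ and a bit string $g$, the
\emph{guess}, to a non-empty bit string $\sigma=G(w,g)$. Let $K$ and $D$ be
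Boolean circuits that map $\sigma$ and $a\in\{0,1\}^n$ to one bit. We say that $g$
is \emph{accepted} for $w$ if $K(\sigma,a)=1$ for all $a$. The triple $(G,K,D)$ is
a \emph{sign scheme} for $n$ if, for every $w$,
\begin{enumerate}
\item some guess is accepted, and
\item for every accepted guess and every $a$, we have $D(\sigma,a)=1$ iff
  $w[a]\leq 0$.
\end{enumerate}
The scheme is \emph{deterministic} if the guess has length zero.
\end{definition}

Note that one scheme must serve all $w$, however large.

\begin{proposition}\label{prop:schemes}
Each of the following can be constructed in time polynomial in $n$:
\begin{enumerate}
\item[(a)] a sign scheme for $n$ with $O(n^2+1)$ arithmetic gates;
\item[(b)] a deterministic sign scheme for $n$.
\end{enumerate}
\end{proposition}

For (a), we guess $n+1$ subset sums and the leading digits of their ratios. The
right sums are found by maximizing a determinant, as for barycentric
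spanners~\cite{ak08}, after dividing each incidence vector by its sum. With this
choice, every other subset sum is a linear combination of the chosen ones with
little cancellation, so that a few digits decide its sign. For (b), we run the
decomposition of Frank and Tardos~\cite{ft87} on an additive circuit.

\section{Removing conditional terms}\label{sec:translation}

Fix a constraint $c=(\alpha\leq 0)$ of width $n$ and a sign scheme $(G,K,D)$
for~$n$. We replace $c$ as a whole by a fresh proposition $p_c$, which is defined
by a theory $\gamma(c)$ consisting of three blocks.

Two blocks use the following encoding. Let $B$ be a Boolean circuit whose output
is a gate, $\Psi$ a list of formulas, one for each input, and $\theta$ a formula.
The theory $\nu(B;\Psi;\theta)$ has, for each gate, a fresh proposition $q$ and the
formula
\begin{gather}\label{eq:nu}
q\leftrightarrow(q'\wedge q''\to\theta),
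\end{gather}
where $q'$ and $q''$ are the propositions or members of $\Psi$ that feed the gate.
For $\theta=\bot$, this is Tseitin's encoding~\cite{tseitin68}, and it evaluates
$B$ in~$t$. If $\theta$ is pending, it evaluates $B$ in $\tuple{h,t}$, and if
$\theta$ holds, all gates become true. This is a form of
saturation~\cite{eg95}, a technique also applied to aggregates in~\cite{afg15}.

The \emph{first block} computes the weights and runs $G$. It has a fresh variable
$y_\beta$ for each part $\beta$, and one for each wire of $G$. It contains
$\isdef{y}$ for each variable $y$ that stands for a part or an integer wire, and
$b\vee\neg b$ for each Boolean wire $b$. It also contains $\neg\neg\chi$ for each
gate $\chi$ of $G$, written as in~\eqref{eq:gates}, and for each of the following
formulas~$\chi$:
\begin{align*}
&\ite(\isdef{\lambda},\ y_\lambda=\lambda,\ y_\lambda=0)
  &&\text{for each linear part }\lambda,\\
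&y_{\beta+\beta'}=y_\beta+y_{\beta'}
  &&\text{for each part }\beta+\beta',\\
&\ite(\varphi,\ y_\tau=y_\beta,\ y_\tau=y_{\beta'})
  &&\text{for each part $\tau$ with branches $\beta,\beta'$ and condition }\varphi,\\
&w_0=y_\alpha\ \text{ and }\ w_i=y_{\beta_i'}-y_{\beta_i}
  &&\text{for the integer inputs $w_0,\dots,w_n$ of }G.
\end{align*}
We also write $\sigma$ for the list of propositions on the output wires of $G$.

The \emph{second block} makes a model unstable unless its guess is accepted. With
fresh propositions $s$ and $u=(u_1,\dots,u_n)$, it consists of
\begin{gather}\label{eq:check}
\neg\neg s,\qquad s\to u_i\ \ (1\leq i\leq n),\qquad
\nu(K;\sigma,u;s),\qquad o_K\to s,
\end{gather}
where $o_K$ is the proposition for the output of $K$.

The \emph{third block} evaluates $c$. Let $\Psi$ list the propositions $\sigma$,
the formula $\isdef{\lambda}$ for each linear part $\lambda$, and both $\varphi$
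and $\neg\varphi$ for the condition $\varphi$ of each conditional part. A condition
is pending iff neither it nor its negation holds. Hence the truth values of $\Psi$
determine the reached parts, the obstacles and the switch vector $a$, using a
constant number of gates per part. Let $F$ be the Boolean circuit that computes
these and returns $1$ iff there is no obstacle and $D(\sigma,a)=1$. With a fresh
proposition $\eq$, the block consists of
\begin{gather}\label{eq:eval}
\eq\leftrightarrow\bigwedge_{\psi\in\Psi}(\psi\vee\neg\psi),\qquad
\nu(F;\Psi;\bot),\qquad \nu(F;\Psi;\eq),\qquad
p_c\leftrightarrow o_1\wedge o_2,
\end{gather}
where $o_1$ and $o_2$ are the outputs of the two disjoint copies of $F$, in this
order.

We can now describe the models of $\gamma(c)$. Let $X$ be the set of all variables
except the fresh ones. A valuation is \emph{sorted} if it maps every fresh
proposition to $\true$ or $\und$, which we read as the bits $1$ and $0$.

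\begin{proposition}\label{prop:models}
For each valuation $t$ over $X$ and each guess $g$, there is exactly one sorted
valuation $t^g$ that satisfies $\gamma(c)$, restricts to $t$ on $X$, and carries
$g$ on the guess wires. Moreover:
\begin{enumerate}
\item If $g$ is accepted for $w(t)$, then for each $h\subseteq t$ there is exactly
  one $h'\subseteq t^g$ with $h'|_X=h$ and $\tuple{h',t^g}\models\gamma(c)$. This
  interpretation satisfies $p_c\leftrightarrow c$.
\item Otherwise, some $h'\subsetneq t^g$ agrees with $t^g$ on $X\cup\{p_c\}$ and
  satisfies $\tuple{h',t^g}\models\gamma(c)$.
\end{enumerate}
\end{proposition}

This leads to the counterpart of~\cite[Theorem~2]{cfsw20a}. By $\Gamma[c/p_c]$ we
denote the result of replacing any chosen occurrences of $c$ in $\Gamma$ by $p_c$.

\begin{thm}\label{thm:step}
Let $c$ be a linear constraint, and let $\Gamma$ and $\Delta$ be theories
over~$X$. Then,
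\[
\SM(\Gamma[c/p_c]\cup\gamma(c)\cup\Delta)=
\{\,t^g\mid t\in\SM(\Gamma\cup\Delta),\ g\text{ is accepted for }w(t)\,\}.
\]
In particular, $\Gamma\equiv_s^X\Gamma[c/p_c]\cup\gamma(c)$. If the sign scheme is
deterministic, stable models correspond one to one.
\end{thm}

No assumption is made on where $c$ occurs or on what depends on it. Of the other
atoms, the proof uses only Observation~\ref{obs:basic}, so they need not be linear.

If the conditions of $c$ are condition-free, so is $\gamma(c)$. We can therefore
treat the constraints of a linear theory one by one, from the innermost outwards.
We call the result $\gamma(\Gamma)$. This translation is modular: each formula is
translated on its own, with its own fresh variables.

\begin{thm}\label{thm:main}
Let $\Gamma$ be a finite linear theory whose occurrences of constraints have widths
$n_1,\dots,n_k$. With either scheme of Proposition~\ref{prop:schemes},
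$\gamma(\Gamma)$ is a condition-free linear theory of size
$O(|\Gamma|+\sum_j n_j^{\,C})$, for an absolute constant $C\geq 2$. It is
computable in polynomial time, and
\[
\Gamma\equiv_s^X\gamma(\Gamma),
\]
where $X$ is the set of all variables except the fresh ones. Furthermore:
\begin{enumerate}
\item[(a)] with scheme (a), $\gamma(\Gamma)$ contains
  $O(|\Gamma|+\sum_j n_j^2)$ linear constraints;
\item[(b)] with scheme (b), restriction to $X$ is a bijection from
  $\SM(\gamma(\Gamma)\cup\Delta)$ to $\SM(\Gamma\cup\Delta)$, for every theory
  $\Delta$ over $X$.
\end{enumerate}
\end{thm}

If $\Gamma$ has only \vc-terms, all widths are zero and the translation has linear
size, even in the presence of nesting.

\section{Lower bounds}\label{sec:lower}

We now ask whether the quadratic term and the restriction to linear constraints can
be avoided. The bounds below hold for every condition-free target theory in the
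language of Section~\ref{sec:logic}. Such a theory may use any number of auxiliary
variables and propositional formulas, and arbitrary relations on the integers.

Let $c$ be an arithmetic atom over the distinct variables $x_0,\dots,x_k$ and
$p_1,\dots,p_n$, and let $q$ be a further variable. For $d\in\Z^{k+1}$, let $t_d$
map each $x_j$ to $d_j$, map $q$ and all $p_i$ to $\true$, and be undefined
elsewhere. For $S\subseteq\{1,\dots,n\}$, let $h_{d,S}$ be obtained from $t_d$ by
omitting $q$ and all $p_i$ with $i\notin S$. We put
\[
\F_d=\{\,S\mid\tuple{h_{d,S},t_d}\models c\,\}
\]
and denote by $N(c)$ the number of distinct non-empty families $\F_d$. In this
section, $X$ is any set of variables containing $q$ and those of $c$.

\begin{proposition}\label{prop:count}
Every condition-free theory $\Gamma'$ with
$\Gamma'\equiv_s^X\{q\leftarrow c\}$ contains at least $\log_2N(c)$ distinct
arithmetic atoms.
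\end{proposition}

The reason is that, in a condition-free theory, the minimality check sees the
integers only through the truth values that its arithmetic atoms have in the
candidate model. These bits must identify $\F_d$.

\begin{thm}\label{thm:lower}
Let $\alpha_n=\dterm{x_1}{0}{p_1}+\dots+\dterm{x_n}{0}{p_n}$ with $n\geq 1$, and
let $\Gamma'$ be a condition-free theory with
$\Gamma'\equiv_s^X\{q\leftarrow c\}$.
\begin{enumerate}
\item[(a)] If $c$ is $x_0\leq\alpha_n$, then $\Gamma'$ contains at least
  $n(n-1)/2$ arithmetic atoms.
\item[(b)] If $c$ is ``$x_{n+1}+\alpha_n$ divides $x_0$'', then $\Gamma'$ contains
  at least $2^n-1$ arithmetic atoms.
\end{enumerate}
\end{thm}

Together with Theorem~\ref{thm:main}, the least number of arithmetic atoms for the
rule in (a) is $\Theta(n^2)$. With \vc-terms in place of \df-terms, $\delta$
translates both rules using $O(n)$ atoms.

\section{Discussion}\label{sec:discussion}

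Under the vicious circle principle, conditional terms can be removed at linear
cost, whatever the constraint theory~\cite{cfsw20a}. Under definedness, we have
seen that the cost depends on the theory. It is polynomial for linear constraints,
with a quadratic number of arithmetic atoms being necessary and sufficient, and it
is exponential for divisibility.

The closest earlier results each lack one of the features treated here. The route
of~\cite{cfsw20b} from \df\ to \vc\ does not apply to recursion such as
in~\eqref{eq:control}. The system \textit{flingo}~\cite{flingo26} evaluates
conditional terms under \vc\ and removes them along the lines of $\delta$. The
translation of~\cite{afg15} allows arbitrary recursion under Ferraris' semantics,
but its weights are integer constants. The recent framework of~\cite{funasp26}
combines \textit{clingo}'s aggregates with intensional functions. It flattens
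functions into predicates, so that their values are enumerated by grounding rather
than left to a constraint solver.

Outside ASP, it has been known since Meyer auf der Heide~\cite{meyer84} that
polynomially many linear tests suffice to decide the knapsack problem, regardless
of the size of the numbers. Fournier and Koiran~\cite{fk98} studied such point
location on machines with addition and order, and Kane, Lovett and
Moran~\cite{klm19} decide subset sum with $O(n^2\log n)$ comparisons of sums. Sign
schemes belong to this line of work. For our purpose, they have to be circuits
constructible in polynomial time, and their additions count as well as their tests.

Some limitations remain. We do not treat the infinite sums admitted
in~\cite{cfsw20a}. Optimality concerns the number of arithmetic atoms; the
propositional part of $\gamma$ is a larger polynomial that we have not tried to
minimize. We also do not know whether properties (a) and (b) of
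Theorem~\ref{thm:main} can be obtained together. Finally, we have not implemented
the translation. When all weights are known to fit into $\ell$ bits, their binary
expansions can serve as $\sigma$, and the same three blocks then need only
$O(n\ell)$ arithmetic gates. This seems the natural starting point for solvers with
bounded integers.

\begin{thebibliography}{99}\small
\bibitem{forks19} F.~Aguado, P.~Cabalar, J.~Fandinno, D.~Pearce, G.~P\'erez and
C.~Vidal. Forgetting auxiliary atoms in forks.
\emph{Artificial Intelligence} 275, 2019.
\bibitem{afg15} M.~Alviano, W.~Faber and M.~Gebser. Rewriting recursive aggregates
in answer set programming: back to monotonicity.
\emph{Theory and Practice of Logic Programming} 15(4--5), 2015.
\bibitem{ak08} B.~Awerbuch and R.~Kleinberg. Online linear optimization and
adaptive routing. \emph{Journal of Computer and System Sciences} 74(1), 2008.
\bibitem{funasp26} P.~Cabalar, J.~Fandinno, J.~Gryzen, Z.~Hansen and R.~Pandey.
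Answer set programs with intensional functions and aggregates.
arXiv:2612.08207, 2026.
\bibitem{cfsw20a} P.~Cabalar, J.~Fandinno, T.~Schaub and P.~Wanko. An ASP semantics
for constraints involving conditional aggregates. \emph{ECAI}, 2020.
arXiv:2002.06911.
\bibitem{cfsw20b} P.~Cabalar, J.~Fandinno, T.~Schaub and P.~Wanko. A uniform
treatment of aggregates and constraints in hybrid ASP. \emph{KR}, 2020.
arXiv:2003.04176.
\bibitem{flingo26} P.~Cabalar, J.~Fandinno, T.~Schaub and P.~Wanko. flingo --
Instilling ASP expressiveness into linear integer constraints.
arXiv:2602.09620, 2026.
\bibitem{cf07} P.~Cabalar and P.~Ferraris. Propositional theories are strongly
equivalent to logic programs.
\emph{Theory and Practice of Logic Programming} 7(6), 2007.
\bibitem{ckos16} P.~Cabalar, R.~Kaminski, M.~Ostrowski and T.~Schaub. An ASP
semantics for default reasoning with constraints. \emph{IJCAI}, 2016.
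\bibitem{eg95} T.~Eiter and G.~Gottlob. On the computational cost of disjunctive
logic programming: propositional case.
\emph{Annals of Mathematics and Artificial Intelligence} 15, 1995.
\bibitem{ferraris11} P.~Ferraris. Logic programs with propositional connectives and
aggregates. \emph{ACM Transactions on Computational Logic} 12(4), 2011.
\bibitem{fk98} H.~Fournier and P.~Koiran. Are lower bounds easier over the reals?
\emph{STOC}, 1998.
\bibitem{ft87} A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine
approximation in combinatorial optimization. \emph{Combinatorica} 7(1), 1987.
\bibitem{gz19} M.~Gelfond and Y.~Zhang. Vicious circle principle, aggregates, and
formation of sets in ASP based languages. \emph{Artificial Intelligence} 275, 2019.
\bibitem{klm19} D.~Kane, S.~Lovett and S.~Moran. Near-optimal linear decision trees
for $k$-SUM and related problems. \emph{Journal of the ACM} 66(3), 2019.
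\bibitem{lll82} A.~K.~Lenstra, H.~W.~Lenstra and L.~Lov\'asz. Factoring polynomials
with rational coefficients. \emph{Mathematische Annalen} 261, 1982.
\bibitem{meyer84} F.~Meyer auf der Heide. A polynomial linear search algorithm for
the $n$-dimensional knapsack problem. \emph{Journal of the ACM} 31(3), 1984.
\bibitem{mpr90} I.~Mumick, H.~Pirahesh and R.~Ramakrishnan. The magic of duplicates
and aggregates. \emph{VLDB}, 1990.
\bibitem{muroga71} S.~Muroga. \emph{Threshold Logic and Its Applications}.
Wiley, 1971.
\bibitem{tseitin68} G.~Tseitin. On the complexity of derivation in the
propositional calculus. \emph{Zapiski Nauchnykh Seminarov LOMI} 8, 1968.
\end{thebibliography}

\appendix
\section{Proofs of results}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
We show by induction that a reached part $\beta$ has value $\und$ if it contains
an obstacle, and that otherwise
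\[
\val_{h,t}(\beta)=\hat t(\beta)+\sum_{i:\ \tau_i\text{ lies in }\beta}a_iw_i ,
\]
where a part is taken to lie in itself. For a linear term, this holds because
$h\subseteq t$. For a sum, we add the two induction hypotheses.

Let $\beta$ be a conditional term. Its unreached branch contains no obstacle and no
$\tau_i$ with $a_i=1$. If the condition is not pending, then $\val_{h,t}$ and
$\hat t$ both select the reached branch, and $\beta$ is neither an obstacle nor a
$\tau_i$ with $a_i=1$. The hypothesis for that branch gives the claim. If the
condition is pending and $\beta$ is a \vc-term, then $\beta$ is an obstacle and has
value $\und$. If it is pending and $\beta=\tau_i$, then $a_i=1$,
$\val_{h,t}(\beta)=\val_{h,t}(\beta_i')$ and
$\hat t(\beta)+w_i=\hat t(\beta_i)+w_i=\hat t(\beta_i')$. The hypothesis for
$\beta_i'$ gives the claim.
\end{proof}

The proof of Proposition~\ref{prop:schemes} uses two standard facts. A function
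computable in polynomial time has Boolean circuits that are constructible in time
polynomial in the input length. An integer wire can be multiplied by a signed
$\ell$-bit number, given on Boolean wires, with $O(\ell)$ arithmetic gates, by
doubling and adding. For $n=0$, the single test $w_0\leq 0$ provides both schemes.
So let $n\geq 1$ and $m=n+1$, and write $\bar a=(1,a_1,\dots,a_n)$ for
$a\in\{0,1\}^n$.

\begin{proof}[Proof of Proposition~\ref{prop:schemes}(a)]
Put $z=(2w_0-1,2w_1,\dots,2w_n)$. Then $\bar a\cdot z=2w[a]-1$ is never zero, and
it is negative iff $w[a]\leq 0$. Let $H$ be the set of all vectors $\pm\bar a$, and
let $M$ be the least power of two with $M\geq m^3$.

\emph{The circuit $G$.} The guess consists of a matrix $A$ with rows
$A_1,\dots,A_m\in H$, each given by a sign and $n$ bits, and of numbers
$e_j\in\{0,\dots,m\}$ and $k_j\in\{0,\dots,M-1\}$ for $1\leq j<m$. We give $k_j$ in
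binary, and $e_j$ as the number of ones in a string of $m$ bits. Let
\[
l_j=\frac{k_j}{Mm^{e_j}},\qquad r_j=\frac{k_j+1}{Mm^{e_j}},
\qquad\text{so that}\quad 0\leq l_j<r_j\leq 1 .
\]
The circuit computes $y_j=A_j\cdot z$ for all $j$, and a bit $\mathit{ok}$ telling
whether
\begin{gather}\label{eq:ok}
y_j>0\quad(1\leq j\leq m),\qquad
k_jy_j\leq Mm^{e_j}y_{j+1}\leq(k_j+1)y_j\quad(1\leq j<m).
\end{gather}
Its output $\sigma$ is the guess together with $\mathit{ok}$. Each $y_j$ takes
$O(m)$ arithmetic gates. Each pair of inequalities takes $m$ optional
multiplications by the constant $m$ and $O(\log M)$ further arithmetic gates. The
total is $O(m^2)$.

\emph{The circuits $K$ and $D$.} If $\mathit{ok}=0$ or $A$ is singular, both
return~$0$. Otherwise, they solve $\bar a=\sum_j\kappa_jA_j$ over the rationals and
find the least $i$ with $\kappa_i\neq 0$. They then compute, for $j\geq i$,
\[
L_j=l_i\cdots l_{j-1},\qquad U_j=r_i\cdots r_{j-1},
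\]
with $L_i=U_i=1$, and the endpoints of the interval
\[
I=\Bigl\{\,\sum_{j\geq i}\kappa_j\xi_j \Bigm| L_j\leq\xi_j\leq U_j\,\Bigr\}.
\]
Circuit $K$ returns $1$ iff $0\notin I$, and $D$ returns $1$ iff all elements of
$I$ are negative. All this takes time polynomial in $m$.

\emph{Accepted guesses give the right answer.} For an accepted guess, $A$ is
nonsingular and~\eqref{eq:ok} holds. Thus $l_j\leq y_{j+1}/y_j\leq r_j$, and so
$L_j\leq y_j/y_i\leq U_j$. Consequently,
\begin{gather}\label{eq:inI}
\bar a\cdot z/y_i=\sum_{j\geq i}\kappa_jy_j/y_i\ \in\ I .
\end{gather}
As $0\notin I$, all elements of $I$ have the sign of $\bar a\cdot z$. Hence $D$
returns $1$ iff $w[a]\leq 0$.

\emph{Some guess is accepted.} The set $H^+=\{b\in H\mid b\cdot z>0\}$ contains one
of $\pm\bar a$ for each $a$, and therefore spans $\mathbb{Q}^m$. Choose rows in
$H^+$ that maximize
\begin{gather}\label{eq:volume}
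|\det A|\,/\,(y_1\cdots y_m),
\end{gather}
and order them so that $y_1\geq\dots\geq y_m>0$. The maximum is positive, so $A$ is
nonsingular. Let $e_j$ be the largest number in $\{0,\dots,m\}$ with
$m^{e_j}y_{j+1}\leq y_j$, and let $k_j=\lceil Mm^{e_j}y_{j+1}/y_j\rceil-1$. Then
$0\leq k_j<M$ and~\eqref{eq:ok} holds, and hence so does~\eqref{eq:inI}. If
$e_j<m$, maximality gives $k_j+1>M/m\geq m^2$. Therefore,
\begin{gather}\label{eq:precision}
l_j/r_j\geq 1-m^{-2}\ \text{ if }e_j<m,\qquad\quad
r_j\leq m^{-m}\ \text{ if }e_j=m .
\end{gather}

Fix $a$, take $\kappa_j$ and $i$ as above, and put $\mu=|\bar a\cdot z|/y_i>0$.
Replacing the row $A_j$ by the one of $\pm\bar a$ that lies in $H^+$
multiplies~\eqref{eq:volume} by $|\kappa_j|\,y_j/|\bar a\cdot z|$. This factor is
at most $1$, that is,
\begin{gather}\label{eq:spanner}
|\kappa_j|\,y_j/y_i\leq\mu\qquad\text{for all }j .
\end{gather}
We claim that $|\kappa_j|(U_j-L_j)\leq\mu/m$ for every $j>i$, and proceed by cases.
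\begin{enumerate}
\item Suppose that $e_i,\dots,e_{j-1}$ are all smaller than $m$.
By~\eqref{eq:precision} and Bernoulli's inequality,
$L_j/U_j\geq 1-(m-1)/m^2\geq m/(m+1)$. Hence
$U_j-L_j\leq L_j/m\leq y_j/(my_i)$, and~\eqref{eq:spanner} gives the claim.
\item Otherwise, $U_j\leq m^{-m}$ by~\eqref{eq:precision}, since every factor of
$U_j$ is at most~$1$. By Cramer's rule, $\kappa_j\det A$ and $\kappa_i\det A$ are
determinants of $m\times m$ matrices with entries in $\{0,\pm1\}$. The first has
absolute value at most $m!\leq m^{m-1}$, and the second is a non-zero integer. Thus
$|\kappa_j|\leq m^{m-1}|\kappa_i|\leq m^{m-1}\mu$, by~\eqref{eq:spanner} for the
index $i$. The claim follows.
\end{enumerate}
So the length of $I$, which is $\sum_{j>i}|\kappa_j|(U_j-L_j)$, is at most
$(m-1)\mu/m<\mu$. By~\eqref{eq:inI}, $I$ contains a number of absolute value $\mu$.
Hence $0\notin I$. Since $a$ was arbitrary, the guess is accepted.
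\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:schemes}(b)]
We follow~\cite{ft87} and use~\cite[Proposition~1.39]{lll82}: given rationals
$\xi_1,\dots,\xi_m$ and a rational $0<\varepsilon<1$, a deterministic
polynomial-time algorithm finds integers $P_1,\dots,P_m,q$ with
$|q\xi_i-P_i|\leq\varepsilon$ for all $i$ and
$1\leq q\leq 2^{m(m+1)/4}\varepsilon^{-m}$. We take $\varepsilon=1/(4m)$, so that
$q\leq Q$ for $Q=2^{m^2}(4m)^m$. Let $\ell=\lceil\log_2(4mQ)\rceil=O(m^2)$.

A \emph{round} maps $z\in\Z^m$ to two vectors $P,z'\in\Z^m$, the first of them on
Boolean wires. It starts by computing $M=\max_i|z_i|$. If $M=0$, it selects
$P=z'=0$. Otherwise, it performs $\ell$ steps of long division for each $i$.
Starting from $\rho=|z_i|$, a step doubles $\rho$, outputs the bit telling whether
$\rho\geq M$, and subtracts $M$ if so. As $0\leq\rho\leq M$ after each step, these
bits and the sign of $z_i$ represent a rational $\xi_i$ with
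$|\xi_i-z_i/M|\leq 2^{-\ell}$. A Boolean circuit for the above algorithm then
yields $P$ and $q$, and
\[
|qz_i/M-P_i|\ \leq\ Q\,2^{-\ell}+\varepsilon\ \leq\ 1/(2m).
\]
The numbers $q$ and $P_i$ have $O(m^2)$ bits. The round ends by computing
$z'=qz-MP$. Altogether, it is an additive circuit of polynomial size.

Suppose that $M>0$. We have $|z_i'|\leq M/(2m)$ for all $i$. If
$z_i\in\{0,M,-M\}$, then $z_i'$ is a multiple of $M$, and hence zero. So $z'$ has
fewer non-zero entries than $z$. Moreover,
\[
q\,(\bar a\cdot z)=M\,(\bar a\cdot P)+\bar a\cdot z'
\qquad\text{and}\qquad|\bar a\cdot z'|\leq M/2 .
\]
Thus $\bar a\cdot z$ has the sign of the integer $\bar a\cdot P$ if the latter is
non-zero, and the sign of $\bar a\cdot z'$ otherwise. This also holds for $M=0$.

The circuit $G$ chains $m$ rounds, starting from $z=w$, and outputs the resulting
vectors $P^1,\dots,P^m$. The last remainder $z'$ is zero. Hence
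$w[a]=\bar a\cdot w$ has the sign of the first non-zero number among
$\bar a\cdot P^1,\dots,\bar a\cdot P^m$, and it is zero if there is none. Circuit
$D$ decides $w[a]\leq 0$ in this way, and $K$ always returns~$1$.
\end{proof}

\begin{lemma}\label{lem:definitions}
Consider formulas
$q_1\leftrightarrow\psi_1,\dots,q_k\leftrightarrow\psi_k$ with distinct
propositions $q_j$, such that none of $q_j,\dots,q_k$ occurs in $\psi_j$. Every
interpretation $\tuple{h,t}$ of the remaining variables has exactly one extension
to a model of these formulas that gives the $q_j$ values in $\{\true,\und\}$. The
second component of this extension depends only on $t$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:definitions}]
An interpretation $\tuple{h',t'}$ satisfies $q_j\leftrightarrow\psi_j$ iff the two
sides agree both in $\tuple{h',t'}$ and in $\tuple{t',t'}$. This fixes $t'(q_j)$
and $h'(q_j)$ for $j=1,\dots,k$ in turn. Persistence ensures that
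$h'\subseteq t'$.
\end{proof}

\begin{lemma}\label{lem:nu}
Let $\tuple{h,t}\models\nu(B;\Psi;\theta)$, and let $o$ be the proposition for the
output of $B$.
\begin{enumerate}
\item If $\theta=\bot$, then $\tuple{h,t}\models o$ iff $B$ returns $1$ on the
  truth values of $\Psi$ in $\tuple{t,t}$.
\item If $\theta$ is pending, then $\tuple{h,t}\models o$ iff $B$ returns $1$ on
  the truth values of $\Psi$ in $\tuple{h,t}$.
\item If $\tuple{h,t}\models\theta$, then $\tuple{h,t}$ satisfies the propositions
  of all gates.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:nu}]
Consider the right-hand side of~\eqref{eq:nu}. In the first case, it holds in
$\tuple{h,t}$ iff it holds in $\tuple{t,t}$ iff $t\not\models q'\wedge q''$. In the
second, it holds in $\tuple{h,t}$ iff $\tuple{h,t}\not\models q'\wedge q''$. Both
claims follow by induction along the circuit. In the third case, it holds by
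persistence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:models}]
Let $Y_1$, $Y_2$ and $Y_3$ be the sets of variables introduced by the three blocks.
The first block mentions only $X\cup Y_1$, the second only $Y_1\cup Y_2$, and the
third only $X\cup Y_1\cup Y_3$. Consider an interpretation $\tuple{h',t'}$ that
restricts to $\tuple{h,t}$ on $X$, where $t'$ is sorted and carries the guess $g$.

In the first block, the formulas $\isdef{y}$ and $b\vee\neg b$ hold iff the
variables $y$ have integer values and $h'$ agrees with $t'$ on $Y_1$. A formula
$\neg\neg\chi$ holds iff $t'\models\chi$. By induction on parts and on gates, these
formulas say that $t'(y_\beta)=\hat t(\beta)$ for all parts $\beta$, and that the
wires carry the computation of $G$ on $w(t)$ and $g$. So this block has exactly one
solution on $Y_1$, the same in $h'$ and in $t'$.

The valuation $t'$ satisfies the second block iff it makes all of $Y_2$ true, by
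$\neg\neg s$, the implications $s\to u_i$ and Lemma~\ref{lem:nu}. Assume that it
does. If $h'(s)=\true$, then $\tuple{h',t'}$ likewise satisfies the block iff $h'$
makes all of $Y_2$ true. If $h'(s)=\und$, then $s$ is pending, and the implications
$s\to u_i$ allow $h'$ to give $u$ any value $a\in\{0,1\}^n$. By
Lemmas~\ref{lem:definitions} and~\ref{lem:nu}, the gate formulas then have exactly
one solution, in which $o_K$ holds iff $K(\sigma,a)=1$. The remaining formula
$o_K\to s$ holds iff $K(\sigma,a)=0$. Hence the block always has the solution in
which $h'$ agrees with $t'$ on $Y_2$, and it has another one iff $g$ is not
accepted.

The third block has the form required by Lemma~\ref{lem:definitions}. It has
exactly one solution on $Y_3$, whose second component does not depend on $h$. This
proves the existence and uniqueness of $t^g$, and of $h'$ in the first statement.
For the second statement, let $h'$ agree with $t^g$ outside $Y_2$, and take on
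$Y_2$ a solution with $h'(s)=\und$.

It remains to verify $p_c\leftrightarrow c$ when $g$ is accepted. Let $f_h$ and
$f_t$ be the outputs of $F$ on the truth values of $\Psi$ in $\tuple{h',t^g}$ and
in $\tuple{t^g,t^g}$, respectively. In both, the propositions $\sigma$ carry
$G(w(t),g)$. By Proposition~\ref{prop:value} and Definition~\ref{def:scheme}, for
$v\in\{h,t\}$ we have $f_v=1$ iff $\val_{v,t}(\alpha)$ is an integer that is at
most $0$. So $\tuple{h',t^g}\models c$ iff $f_h=f_t=1$.

By Lemma~\ref{lem:nu}, $o_1$ holds in $\tuple{h',t^g}$ iff $f_t=1$. Also,
$t^g\models\eq$ by~\eqref{eq:eval}. If $\eq$ is pending, then $o_2$ holds iff
$f_h=1$. Otherwise, $\eq$ holds, and so does $o_2$. In this case no member of
$\Psi$ is pending, whence $f_h=f_t$. In both cases, $\tuple{h',t^g}\models p_c$ iff
$f_h=f_t=1$. Thus $p_c$ and $c$ agree in $\tuple{h',t^g}$. Taking $h=t$ shows that
they also agree in $\tuple{t^g,t^g}$.
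\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
Let $\Theta=\Gamma\cup\Delta$ and
$\Theta'=\Gamma[c/p_c]\cup\gamma(c)\cup\Delta$. By locality, the stable models of
$\Theta$ are valuations over $X$.

Let $t'$ be a stable model of $\Theta'$. The fresh propositions occur in no linear
term. If one of them had a value outside $\{\true,\und\}$, omitting it from the
first component of $\tuple{t',t'}$ would change neither the value of a
subexpression nor the truth of a subformula of $\Theta'$. This contradicts
stability, so $t'$ is sorted. By Proposition~\ref{prop:models}, $t'=t^g$ for
$t=t'|_X$ and some $g$. This guess is accepted. Otherwise, the second statement of
that proposition and locality would give a model $\tuple{h',t^g}$ of $\Theta'$ with
$h'\subsetneq t^g$.

Now let $t$ be any valuation over $X$, and let $g$ be accepted for $w(t)$. By the
first statement, $h\mapsto h'$ is a bijection from the valuations $h\subseteq t$
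onto the valuations $h'\subseteq t^g$ with $\tuple{h',t^g}\models\gamma(c)$, and it
maps $t$ to $t^g$. By replacement and locality, $\tuple{h',t^g}\models\Theta'$ iff
$\tuple{h,t}\models\Theta$. Hence $t^g\in\SM(\Theta')$ iff $t\in\SM(\Theta)$, which
proves the equation. The last two claims follow because every $w(t)$ has an
accepted guess, and exactly one if the scheme is deterministic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each step takes one occurrence of a constraint $c$ that has conditional terms, none
of them inside a condition. It replaces this occurrence by $p_c$ and adds
$\gamma(c)$. The added formulas are linear and condition-free, and they are not
touched again. The widths of the other occurrences do not change. So the process
ends with a condition-free linear theory after at most $k$ steps.

By Theorem~\ref{thm:step}, each step preserves $\equiv_s^{X'}$ for some
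$X'\supseteq X$, and therefore $\equiv_s^X$. With scheme (b), restriction is a
bijection between the stable models after and before each step, and these
bijections compose.

When an occurrence is treated, the constraints with conditional terms inside it
have already become propositions. Hence the sizes $|c|$ of the treated constraints
add up to $O(|\Gamma|)$. The theory $\gamma(c)$ contains a constant number of
copies of each condition and linear part of $c$. Its size is thus linear in $|c|$
plus the size of the scheme. Its number of linear constraints is linear in $|c|$
plus the number of arithmetic gates. Proposition~\ref{prop:schemes} now gives the
bounds on size, on time and in~(a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Let $d$ and $d'$ range over the vectors whose family is non-empty. By persistence
and locality, such a family contains $\{1,\dots,n\}$. Let $\Delta_d$ consist of
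\[
\isdef{x_j}\ \ (0\leq j\leq k),\qquad
q\to p_i\ \ (1\leq i\leq n),\qquad
\bigwedge_{i\in S}p_i\to\bigvee_{i\notin S}p_i\ \ (S\notin\F_d).
\]
Each rule of the last kind excludes one set $S$, as in~\cite{cf07}. We have
$t_{d'}\models\Delta_d$, and the valuations $h\subsetneq t_{d'}$ with
$\tuple{h,t_{d'}}\models\Delta_d$ are exactly the $h_{d',S}$ with $S\in\F_d$. Such
an interpretation satisfies $q\leftarrow c$ iff $S\notin\F_{d'}$. Therefore,
\begin{gather}\label{eq:inclusion}
t_{d'}\in\SM(\{q\leftarrow c\}\cup\Delta_d)
\quad\text{iff}\quad\F_d\subseteq\F_{d'} .
\end{gather}
In particular, for each $d$ we can choose $v_d\in\SM(\Gamma'\cup\Delta_d)$ with
$v_d|_X=t_d$. Let $T_d$ be the set of arithmetic atoms of $\Gamma'$ that $v_d$
satisfies. It suffices to show that $T_d=T_{d'}$ implies $\F_d=\F_{d'}$, since then
there are at least $N(c)$ distinct sets $T_d$.

For every condition-free atom $b$ and every interpretation $\tuple{h,v}$,
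\begin{gather}\label{eq:strict}
\tuple{h,v}\models b\quad\text{iff}\quad
v\models b\text{ and $h$ is defined on all variables of }b .
\end{gather}
Suppose that $T_d=T_{d'}$. Let $Z$ consist of $x_0,\dots,x_k$ and the variables
occurring in $T_d$. Both $v_d$ and $v_{d'}$ map $Z$ into $\Z$. Moreover, $v_d$ gives
no integer value to a variable outside $Z$. Indeed, such a variable would occur in
no atom of $\Gamma'\cup\Delta_d$ that is true in $v_d$. By~\eqref{eq:strict},
omitting it would yield a smaller model, contrary to stability.

Let $v$ agree with $v_{d'}$ on $Z$ and with $v_d$ elsewhere. Then $v$ and $v_d$ are
defined on the same variables. They also satisfy the same atoms of
$\Gamma'\cup\Delta_d$:
\begin{itemize}
\item A proposition in $Z$ is false in both, and any other has the same value in
  both.
\item The atoms $\isdef{x_j}$ are true in both.
\item An arithmetic atom of $\Gamma'$ with a variable outside $Z$ is false in both,
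  as that variable has no integer value.
\item Any other arithmetic atom of $\Gamma'$ is true in $v$ iff it belongs to
  $T_{d'}$, and $T_{d'}=T_d$.
\end{itemize}
By~\eqref{eq:strict}, whether a valuation is a stable model of a condition-free
theory depends only on where it is defined and on which atoms of the theory it
satisfies. Hence $v\in\SM(\Gamma'\cup\Delta_d)$.

Since $v_d|_X=t_d$, we have $Z\cap X=\{x_0,\dots,x_k\}$, and so $v|_X=t_{d'}$.
Projected strong equivalence and~\eqref{eq:inclusion} give
$\F_d\subseteq\F_{d'}$. The converse inclusion follows by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both cases, we bound $N(c)$ and apply Proposition~\ref{prop:count}.

(a) We repeat the classical count of threshold functions (see~\cite{muroga71}). Let
$\vartheta_k$ be the number of families
$\{S\subseteq\{1,\dots,k\}\mid\sum_{i\in S}d_i\geq d_0\}$ with $d\in\Z^{k+1}$, so
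that $\vartheta_0=2$. Replacing $d_0$ by $2^kd_0$, and $d_i$ by $2^kd_i+2^{i-1}$
for $i\geq 1$, preserves the family and makes all $2^k$ subset sums distinct. By
choosing a further weight $d_{k+1}$, we can then accept any number, from $0$ to
$2^k$, of the sets containing $k+1$, without affecting the other sets. Hence
$\vartheta_{k+1}\geq 2^k\vartheta_k$, and $\vartheta_n\geq 2\cdot 2^{n(n-1)/2}$.

These families are closed under complement, as the vector
$(1-d_0,-d_1,\dots,-d_n)$ shows. So half of them contain $\{1,\dots,n\}$, and each
of those is a non-empty $\F_d$. Thus $N(c)\geq 2^{n(n-1)/2}$.

(b) We use the coprime moduli of G\"odel's $\beta$-function. Let $f=(2^n)!$, let
$d_i=2^{i-1}f$ for $1\leq i\leq n$, and let $d_{n+1}=1+f$. As $S$ varies, the number
$m_S=d_{n+1}+\sum_{i\in S}d_i$ runs once through the numbers $1+jf$ with
$1\leq j\leq 2^n$. These exceed $1$ and are pairwise coprime. Indeed, a prime
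dividing $1+jf$ and $1+j'f$, for $j\neq j'$, divides $(j-j')f$ and hence $f$, which
is impossible.

Given any family $\F$ containing $\{1,\dots,n\}$, put $d_0=\prod_{S\in\F}m_S$. Then
$m_S$ divides $d_0$ iff $S\in\F$, and so $\F_d=\F$. Thus $N(c)\geq 2^{2^n-1}$.
\end{proof}

\end{document}
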